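\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of the Hadjisavvas--Lara Characterization of Strong
Quasiconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the three-point characterization of strongly
quasiconvex functions due to Hadjisavvas and Lara. One telescoping sum yields
both implications: it is applied first to the function on a segment, and then
to the maximum of the function and its reflection about the midpoint. The proof
preserves the modulus and needs no continuity assumption.

\medskip

\noindent{\small \emph{Keywords}: Strong quasiconvexity; Exact modulus;
Symmetrization}

\medskip

\noindent \textbf{Mathematics Subject Classification:} 26B25; 90C26.
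\end{abstract}

\section{Introduction}

Consider a real function $h$ on a convex subset $C$ of a normed space $X$. When
$C$ is open and $h$ is differentiable, generalized convexity of $h$ can be
tested through the condition
\begin{equation}\label{grad}
h(x)\leq h(y)~\Longrightarrow~\langle\nabla h(y),y-x\rangle\geq
\frac{\gamma}{2}\lVert y-x\rVert^{2}\qquad(x,y\in C).
\end{equation}
For $\gamma=0$, this is the criterion of Arrow and Enthoven \cite{AE} for
quasiconvexity. For $\gamma>0$, it goes back to Vladimirov, Nesterov and
Chekanov \cite{VNC}, as a condition that is necessary for strong quasiconvexity
with modulus $\gamma$ and sufficient for modulus $\frac{\gamma}{2}$.

Hadjisavvas and Lara \cite{HL} pointed out a flaw in the original proof of
sufficiency, and derived the result from a condition that involves no
derivatives: For all $x,y\in C$ and $z=x+t(y-x)$ with $0<t\leq1$,
\begin{equation}\label{HL}
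h(x)\leq h(z)~\Longrightarrow~h(y)-h(z)\geq\frac{\gamma}{4}
\left(\lVert y-x\rVert^{2}-\lVert z-x\rVert^{2}\right).
\end{equation}
The last expression equals $\frac{\gamma}{4}(1-t^{2})\lVert y-x\rVert^{2}$.
Their main theorem \cite[Theorem 4]{HL} states that strong quasiconvexity with
modulus $\gamma$ implies \eqref{HL}, and that \eqref{HL}, together with
continuity along segments, implies strong quasiconvexity with modulus
$\frac{\gamma}{2}$. To prove the second assertion, they take a minimizer of $h$
on $[x,y]$, distinguish cases according to the value and the position of $z$,
find a second point with value $h(z)$ by the intermediate value theorem, and
combine two instances of \eqref{HL}.

The factor $\frac12$ has since been removed, by longer arguments. Bao and Nam
\cite[Lemma 3.1 and Theorem 3.2]{BN} did this for \eqref{grad}. They
differentiate the endpoints of the sublevel intervals with respect to the level
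and integrate a suitable potential. Matos Ascona et al.\
\cite[Corollary 3.3]{MHSL} did it for \eqref{HL}, still assuming continuity
along segments. They pass to Dini derivatives, maximize a perturbation of $h$,
invert the two monotone branches of $h$, and obtain contradictory bounds for
the width of the sublevel intervals.

The purpose of this note is to show that none of these constructions is needed.
In place of sublevel intervals we use \emph{concentric} intervals, and record
the larger of the two values of $h$ at their endpoints. Condition \eqref{HL}
bounds the increments of this maximum directly, so sufficiency follows from the
same summation as necessity. The resulting proof gives the modulus $\gamma$ and
applies to arbitrary functions.

The summation is a standard device; it is a telescoping form of the Riemann sum
used for necessity in \cite{HL} (see also \cite[proof of Theorem 5.1]{NS}). The
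closest precedent for our use of symmetry is Step 1 in the proof of
\cite[Lemma 3.1]{MHSL}, where one point, the maximizer of the perturbed
function, is compared with its mirror image. To our knowledge, the proof of
sufficiency given here and the removal of continuity are new.

\section{Preliminaries}

Following Polyak \cite{P}, we say that $h:C\rightarrow\mathbb{R}$ is strongly
quasiconvex with modulus $\gamma>0$ when
\begin{equation}\label{sq}
h(x+t(y-x))\leq\max\{h(x),h(y)\}-\frac{\gamma}{2}t(1-t)\lVert y-x\rVert^{2}
\end{equation}
for all $x,y\in C$ and $t\in[0,1]$. Every smaller positive number is then a
modulus as well.

The only tool needed for the main theorem is the following.

\begin{lemma}\label{sum}
Let $0\leq a\leq1$ and $k\geq0$. If $f:[a,1]\rightarrow\mathbb{R}$ satisfies
$f(s)-f(r)\geq kr(s-r)$ whenever $a\leq r<s\leq1$, then
$f(1)-f(a)\geq\frac{k}{2}(1-a^{2})$.
\end{lemma}

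\begin{proof}
We may assume that $a<1$. Since $2r(s-r)=s^{2}-r^{2}-(s-r)^{2}$, summing the
hypothesis over $n$ equal subintervals of $[a,1]$ gives
\[
f(1)-f(a)\geq\frac{k}{2}\left(1-a^{2}-\frac{(1-a)^{2}}{n}\right).
\]
Now let $n\rightarrow\infty$.
\end{proof}

\section{Main Results}

The next theorem contains both assertions of \cite[Theorem 4]{HL}, as well as
\cite[Corollary 3.3]{MHSL}.

\begin{theorem}\label{main}
Let $C\subseteq X$ be convex and $\gamma>0$. A function
$h:C\rightarrow\mathbb{R}$ is strongly quasiconvex with modulus $\gamma$ if and
only if \eqref{HL} holds for all $x,y\in C$ and $z=x+t(y-x)$ with $0<t\leq1$.
\end{theorem}

\begin{proof}
Both \eqref{HL} and \eqref{sq} are trivial for $x=y$, so fix $x\neq y$ in $C$.

$(\Rightarrow)$: Put $g(s)=h(x+s(y-x))$ and
$k=\frac{\gamma}{2}\lVert y-x\rVert^{2}$, and suppose that $g(0)\leq g(t)$,
where $0<t\leq1$. Inequality \eqref{sq} on the segment $[x,x+s(y-x)]$ gives
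\[
g(r)+kr(s-r)\leq\max\{g(0),g(s)\}\qquad(t\leq r<s\leq1).
\]
The choice $r=t$ shows that this maximum exceeds $g(0)$, so it equals $g(s)$.
Lemma \ref{sum} now yields $g(1)-g(t)\geq\frac{k}{2}(1-t^{2})$, which is
\eqref{HL}.

$(\Leftarrow)$: Put $m=\frac{x+y}{2}$, $d=\frac{y-x}{2}$ and
\begin{equation}\label{phi}
\varphi(s)=\max\{h(m-sd),\,h(m+sd)\}\qquad(0\leq s\leq1).
\end{equation}
We claim that
\begin{equation}\label{step}
\varphi(s)-\varphi(r)\geq\gamma\lVert d\rVert^{2}\,r(s-r)
\qquad(0\leq r<s\leq1).
\end{equation}
For $r=0$ this says that $\varphi(s)\geq h(m)$, which is true because
$h(m-sd)\leq h(m)$ implies $h(m+sd)\geq h(m)$ by \eqref{HL}. Let $r>0$. Since
\eqref{step} is unchanged when $d$ is replaced by $-d$, we may assume that
$h(m-rd)\leq h(m+rd)=\varphi(r)$. Then \eqref{HL}, for the point $m+rd$ of the
segment $[m-rd,m+sd]$, gives
\[
\varphi(s)-\varphi(r)\geq h(m+sd)-h(m+rd)\geq
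\frac{\gamma}{4}\lVert d\rVert^{2}\left((s+r)^{2}-4r^{2}\right),
\]
and \eqref{step} follows from $(s+r)^{2}\geq4rs$.

By \eqref{step} and Lemma \ref{sum},
\begin{equation}\label{end}
\varphi(a)\leq\varphi(1)-\frac{\gamma}{2}(1-a^{2})\lVert d\rVert^{2}
\qquad(0\leq a\leq1).
\end{equation}
Given $t\in[0,1]$, take $a=|2t-1|$. Then $h(x+t(y-x))\leq\varphi(a)$,
$\varphi(1)=\max\{h(x),h(y)\}$ and
$(1-a^{2})\lVert d\rVert^{2}=t(1-t)\lVert y-x\rVert^{2}$, so \eqref{end} gives
\eqref{sq}.
\end{proof}

\begin{remark}
The modulus obtained from \eqref{HL} cannot be increased. Indeed,
$h(u)=\frac{\gamma}{2}u^{2}$ on $\mathbb{R}$ satisfies \eqref{sq}, hence
\eqref{HL}, and \eqref{sq} is an equality when $y=-x$.
\end{remark}

The function $\varphi$ also shortens the proofs of the first-order
characterizations. Denote by $h_{+}^{\prime}(y;v)$ and $h_{-}^{\prime}(y;v)$
the upper and lower limits of $(h(y+\tau v)-h(y))/\tau$ as
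$\tau\rightarrow0^{+}$. For the next result only, we use a classical fact on
these Dini derivatives (see \cite[Theorem 9]{HT}): If $F$ and $f$ are
continuous on an open interval $I$ and $F_{+}^{\prime}(r;1)\geq f(r)$ for all
$r\in I$, then $F(b)-F(a)\geq\int_{a}^{b}f(r)\,dr$ for all $a<b$ in $I$. We
recover \cite[Theorem 3.1]{MHSL} for open sets, which sharpens
\cite[Theorem 6(b)]{HL}.

\begin{theorem}\label{dini}
Suppose that $C\subseteq X$ is open and convex, $h:C\rightarrow\mathbb{R}$ is
continuous along segments, and $\gamma>0$. Then $h$ is strongly quasiconvex
with modulus $\gamma$ if and only if
\begin{equation}\label{D}
h(x)\leq h(y)~\Longrightarrow~h_{+}^{\prime}(y;y-x)\geq
\frac{\gamma}{2}\lVert y-x\rVert^{2}\qquad(x,y\in C).
\end{equation}
The same is true with $h_{-}^{\prime}$ in place of $h_{+}^{\prime}$.
\end{theorem}

\begin{proof}
$(\Rightarrow)$: We argue as in \cite{HL}. If $h(x)\leq h(y)$ and $\tau>0$ is
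small, then \eqref{HL}, for the point $y$ of the segment $[x,y+\tau(y-x)]$,
gives
\[
h(y+\tau(y-x))-h(y)\geq\frac{\gamma}{4}(2\tau+\tau^{2})\lVert y-x\rVert^{2}.
\]
Hence \eqref{D} holds for both derivatives.

$(\Leftarrow)$: As $h_{-}^{\prime}\leq h_{+}^{\prime}$, it is enough to treat
$h_{+}^{\prime}$. Given $x,y\in C$, let $m$, $d$ and $\varphi$ be as in
\eqref{phi}; now $\varphi$ is continuous. For $0<r<1$, choose the sign of $d$
so that $h(m-rd)\leq h(m+rd)=\varphi(r)$. By \eqref{D},
\[
\varphi_{+}^{\prime}(r;1)\geq h_{+}^{\prime}(m+rd;d)
=\frac{1}{2r}\,h_{+}^{\prime}(m+rd;2rd)\geq\gamma\lVert d\rVert^{2}r.
\]
Integrating inside $]0,1[$ and using continuity at the endpoints, we obtain
\eqref{end}, and therefore \eqref{sq}.
\end{proof}

The differentiable case is the theorem of Bao and Nam
\cite[Theorem 3.2]{BN} for positive moduli.

\begin{corollary}
For $\gamma>0$, a G\^{a}teaux differentiable function $h$ on an open convex set
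$C\subseteq X$ is strongly quasiconvex with modulus $\gamma$ if and only if it
satisfies \eqref{grad}.
\end{corollary}

\begin{proof}
Such a function is continuous along segments and has
$h_{+}^{\prime}(y;v)=\langle\nabla h(y),v\rangle$, so Theorem \ref{dini}
applies.
\end{proof}

\end{document}
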